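# Structured Signal Estimation with an Unknown Link: Minimax Rates in Polynomial Time and the Order of Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank and sparse estimation from noisy nonlinear measurements when the link function is unknown and its slope lies between two known positive constants. The design is deterministic and is only assumed to have the restricted isometry property (RIP). The signal need not be identifiable, so we bound the in-sample squared error of the mean response. Let $\rho$ be the rate of the linear model, and ignore logarithmic factors. For $p\times q$ matrices of rank $s^*$ and $n\le (p+q)^2$ measurements, we give a polynomial-time estimator with error $\rho+(s^*/k)\sqrt\rho$ under RIP of order $k$. This is the minimax rate once $k\ge s^*/\sqrt\rho$. For $s^*$-sparse vectors the same method has error $\rho^{3/4}+(s^*/k)\sqrt\rho+n^{-2/3}$. We also give evidence that a high order is needed. Assume the hardness of a planted Gaussian problem, for which we prove a low-degree lower bound. Then under RIP of order $O(s^*)$, which suffices for a known link, no polynomial-time estimator improves on $\sqrt\rho$ by a power of $n$. This holds for rank-two matrices and for sparse vectors when $\rho$ is a negative power of $n$ that is at least $n^{-2/3}$.

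## 1 Introduction

Consider the measurements

$$Y_i=f(\langle \mathbf X_i,\mathbf\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\mathbf\Theta^*$ is either a $p\times q$ matrix of rank at most $s^*$ or an $s^*$-sparse vector in $\mathbb R^d$, and the slope of $f$ lies in $[a,b]$ with $a>0$. Put $w=p+q$ in the first case and $w=\log d$ in the second. The linear model has squared error rate

$$\rho=s^*w/n .$$

For a known $f$, Zhang, Yang and Wang (2018) analyze iterative hard thresholding (IHT) under an RIP condition whose order is a constant multiple of $s^*$. Their message is that the nonlinear problem needs no more from the design than the linear one. In practice the link is seldom known, and we ask whether the message survives.

The obstacle is that RIP does not identify the signal when $f$ is unknown. For example, observing every entry of a matrix is an exact isometry. Yet the entrywise square of a positive rank-one matrix again has rank one, and a change of link turns one into the other. The restricted strong convexity behind the usual fast rates is therefore unavailable. We instead estimate the mean response $\mu^*=(f(\langle\mathbf X_i,\mathbf\Theta^*\rangle))_{i\le n}$, which is always identifiable. Exhaustive search does this at the rate $\rho+n^{-2/3}$. The question is what can be done in polynomial time.

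**Main contributions.** The answer depends on the *order* $k$ of the RIP. Logarithmic factors are omitted below.

1. For low-rank matrices with $n\le(p+q)^2$, we attain the error $\rho+(s^*/k)\sqrt\rho$ in polynomial time. Thus an unknown link costs nothing on any design with RIP of order $s^*/\sqrt\rho$. No distributional, identifiability, incoherence or singular value condition is used.
2. For sparse vectors we attain $\rho^{3/4}+(s^*/k)\sqrt\rho+n^{-2/3}$.
3. At order $k=O(s^*)$, the exponent in $\sqrt\rho$ is optimal for polynomial time, conditionally on Conjecture 3.8 and in the regimes of Theorem 3.9. This holds even for links arbitrarily close to the identity and RIP constants arbitrarily close to zero. The minimax rate there is $\rho$, so the gap is quadratic.

### 1.1 Related Work

For a known link, the rate $\rho$ also follows by applying the IHT theory of Jain et al. (2014) to the convex loss whose derivative is $f$. For an unknown link, parametric rates are available when the design is Gaussian (Plan and Vershynin, 2016) or has a known score function (Yang et al., 2017).

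For general designs, the main tool is the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011). Hu et al. (2024) obtain excess losses of order $n^{-1/2}$ for bi-Lipschitz links. Ganti et al. (2015) introduce the low-rank model with an unknown monotone link and entrywise observations, and their bound is at best of order $\sqrt\rho$. Dai et al. (2021) combine IHT with isotonic regression. They allow $a=0$ but assume that the index is identifiable, and obtain squared error of order $s^*n^{-2/3}$. Mai (2022) studies a PAC-Bayesian estimator for a low-rank single-index model. To our knowledge, no polynomial-time rate faster than $\sqrt\rho$ was known for an unknown link under RIP alone.

Hardness results for sparse regression rely on ill-conditioned designs (Zhang et al., 2014). The closest to ours are those of Kelner et al. (2024) and Buhai et al. (2024), which use a negatively spiked Gaussian design. We borrow that spike. The new point is that a few extra rows restore the RIP, and that the unknown link can make those rows uninformative.

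Our inner loop is the Isotron, with a version of the optimality lemma of Kakade et al. (2011). Screening a few coordinates to repair a few degenerate directions appears in Kelner et al. (2023). We also use the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011), and control adaptivity by description length as in Dwork et al. (2015).

**Notation.** A vector is a matrix with $p=d$ and $q=1$, and in general $d=pq$. We call $\mathbf\Theta$ *$s$-structured* if it is $s$-sparse in the vector case, or has rank at most $s$ in the matrix case. The norm $\|\cdot\|_1$ is the $\ell_1$ norm or the nuclear norm, and $\|\cdot\|_\infty$ is its dual. $\mathrm{Trunc}(\mathbf\Theta,s)$ keeps the $s$ largest entries in absolute value, or the $s$ largest singular values. On $\mathbb R^n$ we use $\langle u,v\rangle_n=n^{-1}u^\top v$ and its norm $\|\cdot\|_n$. We write

$$\mathcal X\mathbf\Theta=(\langle\mathbf X_i,\mathbf\Theta\rangle)_{i\le n},\qquad \mathcal X^*v=n^{-1}\textstyle\sum_i v_i\mathbf X_i,\qquad z^*=\mathcal X\mathbf\Theta^*.$$

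Functions act on vectors entrywise, and $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. Constants $C$ depend only on $a$, $b$ and the noise level $\sigma$. The relation $A\lesssim B$ means $A\le C\log^C(nd)\,B$. We assume $n,d\ge3$.

## 2 Algorithm

Suppose that a vector $z$ approximates some Lipschitz transform of $z^*$, with Lipschitz inverse. Then $z^*$ is nearly constant on groups of samples with similar values of $z$, so it is close to a known subspace of low dimension. We use this subspace to find a small *core* $\mathcal S$ that contains most of $\mathbf\Theta^*$. We then refit under a tighter norm constraint outside the core, and repeat.

To form the groups, fix an integer $m\ge1$ and the grid

$$\mathcal G_m=\big\{\pm\big((1+1/m)^l-1\big):\ 0\le l\le m\lceil\log_2(5n)\rceil\big\}.$$

Round each $z_i$ toward zero to a point of $\mathcal G_m$. Let $V_m(z)$ be the space of vectors that are constant on each group of equally rounded coordinates. If $\|z\|_n\le4$, then $z_i$ moves by at most $(1+|z_i|)/m$. Hence, for every $B$-Lipschitz function $h$,

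$$\dim V_m(z)\le Cm\log n,\qquad \mathrm{dist}_n\big(h(z),V_m(z)\big)\le 5B/m. \tag{2.1}$$

The refitting takes place in the convex set

$$\mathcal C(\mathcal S,L)=\{\mathbf\Theta:\ \|\mathbf\Theta\|_F\le1,\ \|\mathcal X\mathbf\Theta\|_n\le2,\ \|\mathbf\Theta-P_{\mathcal S}\mathbf\Theta\|_1\le L\}.$$

**Algorithm 1** Screened thresholding with an unknown link

**Input:** Data, parameters $a,b,s^*$, truncation level $s$, resolution $m$, number of rounds $J$

1. $\mathcal S^{(0)}\leftarrow\{0\}$
2. **for** $j=0,\dots,J$ **do**
3. &emsp; $(g^{(j)},\mathbf\Theta^{(j)})\leftarrow\mathrm{Fit}(\mathcal S^{(j)},2^{-j}\sqrt{s^*})$
4. &emsp; **if** $j=J$ **return** $\hat\mu=g^{(J)}(\mathcal X\mathbf\Theta^{(J)})$
5. &emsp; $\widetilde{\mathbf\Theta}^{(j)}\leftarrow P_{\mathcal S^{(j)}}\mathbf\Theta^{(j)}+\mathrm{Trunc}(\mathbf\Theta^{(j)}-P_{\mathcal S^{(j)}}\mathbf\Theta^{(j)},s)$
6. &emsp; $\mathcal S^{(j+1)}\leftarrow\mathrm{Screen}(V_m(\mathcal X\widetilde{\mathbf\Theta}^{(j)}))$
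7. **end for**

The subroutines Fit and Screen are given in Appendix A. The whole procedure consists of polynomially many convex programs and matrix decompositions, which we treat as solved exactly. The final $\mathbf\Theta^{(J)}$ need not be $s^*$-structured.

Two features produce the minimax rate for matrices. First, we screen columns and rows separately, so the core has dimension about $(s^*m)^2$ instead of $s^*m(p+q)$. Second, the hard thresholding in Line 5 limits the number of cores the algorithm can ever reach. This lets every round reuse the same data.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1.** The link $f$ belongs to the class $\mathcal F(a,b)$ of functions with $a(u-v)\le f(u)-f(v)\le b(u-v)$ for all $u\ge v$, where $0<a\le b$. The signal is $s^*$-structured, with $\|\mathbf\Theta^*\|_F\le1$.

**Assumption 3.2.** The design is deterministic and satisfies $\mathrm{RIP}(k,\delta)$ for some $k\ge s^*$ and $\delta\le1/2$. That is,

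$$(1-\delta)\|\mathbf\Theta\|_F^2\le\|\mathcal X\mathbf\Theta\|_n^2\le(1+\delta)\|\mathbf\Theta\|_F^2\quad\text{for all $k$-structured }\mathbf\Theta .$$

**Assumption 3.3.** The $\epsilon_i$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$.

The tuning parameters of Algorithm 1 may depend on $a,b,\sigma,s^*,k$ and the dimensions.

### 3.2 Rates of Convergence

We begin with the statistical benchmark.

**Proposition 3.4.** Under Assumptions 3.1–3.3, least squares over $\mathcal F(a,b)$ and the $s^*$-structured unit ball satisfies $\|\hat\mu-\mu^*\|_n^2\lesssim\rho+n^{-2/3}$ with probability at least $1-n^{-1}$.

Conversely, take Gaussian noise and a linear $f$. Restrict the signal to a subspace of $s^*$-structured elements, of dimension $s^*$ for vectors or $s^*\max\{p,q\}$ for matrices. This is a Gaussian location model, so no estimator beats $\min\{\rho,1\}$ by more than a logarithmic factor. Hence $\rho$ is the minimax rate, up to logarithms, when $n^{-2/3}\le\rho\le1$.

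**Theorem 3.5 (Low-rank matrices).** Suppose that Assumptions 3.1–3.3 hold and $n\le(p+q)^2$. With suitable $s,m,J$, Algorithm 1 runs in polynomial time and, with probability at least $1-n^{-1}$,

$$\|\hat\mu-\mu^*\|_n^2\lesssim\rho+\frac{s^*}{k}\sqrt\rho .$$

In particular, the error is $\lesssim s^*(p+q)/n$ whenever $k\ge\sqrt{s^*n/(p+q)}$.

**Theorem 3.6 (Sparse vectors).** Suppose that Assumptions 3.1–3.3 hold and $\rho\le1$. With suitable $s,m,J$, Algorithm 1 runs in polynomial time and, with probability at least $1-n^{-1}$,

$$\|\hat\mu-\mu^*\|_n^2\lesssim\rho^{3/4}+\frac{s^*}{k}\sqrt\rho+n^{-2/3}.$$

**Remark 3.7.** Designs with i.i.d. standardized sub-Gaussian entries satisfy the RIP with high probability up to order $k\asymp n/w$ (Candès and Plan, 2011; Vershynin, 2018). For them $s^*/k\asymp\rho$, so the term $(s^*/k)\sqrt\rho$ is negligible. It is also negligible when every entry of the matrix is observed, since that design is an isometry of every order.

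### 3.3 A Computational Lower Bound

Fix $\alpha\in[1/3,1)$. In the vector case let $s^*=\lfloor n^\alpha\rfloor$ and $d=n^2$. In the matrix case let $p=q=\lfloor n^\alpha\rfloor$ and $s^*=2$. In both cases $\rho=n^{\alpha-1+o(1)}$. Fix also

$$0<\kappa<\frac{1-\alpha}6,\qquad 0<\zeta<\frac{1-\alpha-6\kappa}{12},$$

and set

$$N=\lceil n^{(1+\alpha)/2-2\kappa-6\zeta}\rceil,\qquad M=\lceil n^{2\kappa+4\zeta}\rceil,\qquad \beta=n^{\alpha+\kappa+\zeta}/M,$$

$$\tau=n^{-\zeta}/M,\qquad n_1=\lfloor n/(2N)\rfloor,\qquad\gamma=1/(4n_1\tau^2).$$

Let $\mathbf E$ be the first coordinate vector or matrix. Draw a unit direction $\mathbf u\perp\mathbf E$ as follows. In the vector case, $\mathbf u$ has $s^*-1$ nonzero entries of equal size, with uniformly random positions and signs. In the matrix case, $\mathbf u=xx'^\top$, where $x,x'$ are independent and uniform on $\{0\}\times\{\pm(p-1)^{-1/2}\}^{p-1}$.

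We consider two laws for the data $(\mathbf A_i,y_i)_{i\le N}$ and $(\mathbf W_j)_{j\le M}$.

- Under $\mathbb Q$, all $\mathbf A_i,\mathbf W_j$ are standard Gaussian on $\mathbf E^\perp$, and $y_i\sim N(0,2)$. All are independent.
- Under $\mathbb P$, take independent standard Gaussians $\mathbf G_i,\mathbf G'_j$ on $\mathbf E^\perp$, variables $e_i\sim N(0,1)$ and uniform signs $v_j$. With $\xi_i=\langle\mathbf G_i,\mathbf u\rangle$, put

$$\mathbf A_i=\mathbf G_i-(1-\sqrt\gamma)\xi_i\mathbf u,\qquad y_i=\xi_i+e_i,\qquad\mathbf W_j=\mathbf G'_j+\sqrt\beta\,v_j\mathbf u .$$

Thus $\mathbb P$ has a negative and a positive spike in the same hidden direction.

**Conjecture 3.8.** For these parameters, no randomized polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with both error probabilities tending to zero.

**Theorem 3.9.** The following hold unconditionally, in both the vector and the matrix case.

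(i) Let $F$ be a polynomial of degree at most $n^\zeta$ in $(\mathbf A,\mathbf W)$, whose coefficients are arbitrary functions of $y$. Then, uniformly in $F$,

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}F}.$$

(ii) Fix $\delta\in(0,1/2]$ and $\varepsilon>6\zeta$, and let $k=\lceil n^\kappa s^*\rceil$. Suppose that a polynomial-time estimator $\hat\mu\in\mathbb R^n$ satisfies

$$\|\hat\mu-\mu^*\|_n^2\le n^{-(1-\alpha)/2-2\kappa-\varepsilon} \tag{3.1}$$

with probability $1-o(1)$. Suppose this holds uniformly over $\mathrm{RIP}(k,\delta)$ designs, links in $\mathcal F(1-\delta,1+\delta)$ and $s^*$-structured signals in the unit ball, with $N(0,1)$ noise. Then Conjecture 3.8 is false.

**Remark 3.10.** The right side of (3.1) is $(s^*/k)^2\sqrt\rho\;n^{-\varepsilon+o(1)}$, and $\kappa,\zeta$ may be arbitrarily small. So, under the conjecture, RIP of order $Cs^*$ does not permit the error $\sqrt\rho\,n^{-\varepsilon}$, for any constants $C$ and $\varepsilon>0$. This matches Theorem 3.6, and it matches Theorem 3.5 in its range $\alpha\ge1/2$. In these regimes, the exponent $1/2$ can be improved exactly when $k/s^*$ is a positive power of $n$.

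Part (i) is the usual low-degree evidence for hardness (Hopkins, 2018; Kunisky et al., 2019). It does not prove Conjecture 3.8. General forms of the low-degree heuristic have counterexamples (Jia and Vijayaraghavan, 2026; Mao, 2026), which is why we state the conjecture for this one problem.

## 4 Conclusion

With an unknown bi-Lipschitz link, RIP of high enough order gives the minimax prediction rate for low-rank matrices in polynomial time, when $n\le(p+q)^2$. Under Conjecture 3.8, the order that suffices for a known link gives only the square root of that rate, in the regimes of Theorem 3.9. Three questions remain open. Our upper and lower bounds scale as $s^*/k$ and $(s^*/k)^2$, and we do not know which is correct. We do not know whether the exponent $3/4$ for sparse vectors is optimal. It would also be valuable to derive Conjecture 3.8 from a more established assumption.

## A Subroutines of Algorithm 1

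**Algorithm 2** Evaluation of $\mathrm{Fit}(\mathcal S,L)$

1. $\mathbf\Theta_1\leftarrow0$, $\ \eta\leftarrow1/(np)$, $\ T\leftarrow n^2p$
2. **for** $t=1,\dots,T$ **do**
3. &emsp; $z_t\leftarrow\mathcal X\mathbf\Theta_t$, $\ g_t\leftarrow\arg\min_{g\in\mathcal F(a,b)}\|g(z_t)-Y\|_n$
4. &emsp; $\mathbf\Theta_{t+1}\leftarrow$ Euclidean projection of $\mathbf\Theta_t-\eta\,\mathcal X^*(g_t(z_t)-Y)$ onto $\mathcal C(\mathcal S,L)$
5. **end for**
6. **return** the pair $(g_t,\mathbf\Theta_t)$ with the smallest $\|g_t(z_t)-Y\|_n$

Line 3 is a quadratic program in the $n$ fitted values, followed by linear interpolation and extension with slope $a$.

For the screening step, an *atom* is a coordinate vector of $\mathbb R^p$ in the vector case, and any unit vector of $\mathbb R^p$ in the matrix case. In both cases $\|\mathbf M\|_\infty=\max_u\|\mathbf M^\top u\|_2$, the maximum being over atoms. For a subspace $U\subseteq\mathbb R^p$, let $Q_U$ be the projection of $\mathbb R^n$ onto the orthogonal complement of $\{\mathcal X\mathbf\Theta:\mathrm{col}(\mathbf\Theta)\subseteq U\}$.

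**Algorithm 3** Evaluation of $\mathrm{Screen}(V)$

1. Choose a $\langle\cdot,\cdot\rangle_n$-orthonormal basis $Z=(Z_1,\dots,Z_\ell)$ of $V$, and set $U\leftarrow\{0\}$
2. $\mathbf\Sigma_U\leftarrow(\langle Q_UZ_l,Z_{l'}\rangle_n)_{l,l'}+n^{-1}\mathbf I$
3. $\phi_l\leftarrow$ the $l$-th column of $Q_UZ\mathbf\Sigma_U^{-1/2}$, and $\mathbf M_l\leftarrow\mathcal X^*\phi_l$
4. Find an atom $u$ maximizing $\sum_l\|\mathbf M_l^\top u\|_2^2$
5. **if** the maximum exceeds $1/(8s^*)$, add $u$ to $U$ and go to Line 2
6. In the matrix case, repeat Lines 1–5 with the transposed design to get $U'\subseteq\mathbb R^q$. In the vector case, set $U'\leftarrow\mathbb R$
7. **return** $\mathcal S=\{\mathbf\Theta:\mathbf\Theta=P_U\mathbf\Theta P_{U'}\}$

In the matrix case, Line 4 computes a top eigenvector of $\sum_l\mathbf M_l\mathbf M_l^\top$. All choices follow fixed rules, so the output depends only on $V$ and the design.

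## B Proof of the Main Results

### B.1 Proof of Theorems 3.5 and 3.6

*Proof.* Adding a constant to $Y$ shifts every fitted link and changes nothing else, so we may assume $f(0)=0$. We work on the event $\|\epsilon\|_n\le C$, which has probability at least $1-n^{-3}$.

We first record two consequences of the RIP. Splitting $\mathbf\Theta$ into its $p$ rows gives

$$\|\mathcal X\mathbf\Theta\|_n\le\sqrt{2p}\,\|\mathbf\Theta\|_F. \tag{B.1}$$

Next, split $\mathbf\Delta$ into blocks of $s\le k$ entries or singular values, in decreasing order of size. The Frobenius norm of each block after the first is at most $s^{-1/2}$ times the $\|\cdot\|_1$ norm of the preceding block. Hence

$$\|\mathcal X(\mathbf\Delta-\mathrm{Trunc}(\mathbf\Delta,s))\|_n\le\sqrt{3/(2s)}\,\|\mathbf\Delta\|_1. \tag{B.2}$$

Let $\mathcal H$ be the class of $B$-Lipschitz functions with $|h(0)|\le B$, for a large constant $B$. Write $\mathcal N(\cdot,u)$ for covering numbers in $\|\cdot\|_n$. The following lemma controls the noise uniformly.

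**Lemma B.1.** Let $\mathcal Z\subseteq\{z:\|z\|_n\le2\}$ be deterministic, with $\log\mathcal N(\mathcal Z,u)\le H\log(2+1/u)+A^2/u^2$ for all $u>0$ and some $H\ge1$. Put $c_0=\min\{a/2,1/4\}$. Outside an event of probability $n^{-3}$,

$$|\langle\epsilon,h(z)-v_0\rangle_n|\le c_0\|h(z)-v_0\|_n^2+\Gamma \tag{B.3}$$

for all $z\in\mathcal Z$, $h\in\mathcal H$ and $v_0\in\{z^*,\mu^*\}$, where $n^{-1}\le\Gamma\lesssim H/n+n^{-2/3}+A/\sqrt n$.

*Proof.* Let $\mathcal V=\{h(z):h\in\mathcal H,z\in\mathcal Z\}$ and $u\ge1/n$. Take a $u/(3B)$-net of $\mathcal Z$. For a net point $z$, each $h(z)$ has norm at most $3B$. By (2.1), it is within $u/3$ of $V_{m'}(z)$, where $m'=\lceil15B/u\rceil$. Covering a ball in that subspace gives

$$\log\mathcal N(\mathcal V,u)\lesssim\Psi(u):=H+1/u+A^2/u^2 .$$

Take nets $\mathcal V_l$ at radii $u_l=2^{-l}u_0$ for $0\le l\le l_1$. Here $u_0$ is a constant bounding all $\|v-v_0\|_n$ with $v\in\mathcal V$, and $u_{l_1}\in[1/n,2/n]$. By a sub-Gaussian union bound, outside an event of probability $n^{-3}$,

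$$|\langle\epsilon,x-x'\rangle_n|\lesssim\|x-x'\|_n\sqrt{\Psi(u_l)/n}$$

for all $l$, $x\in\mathcal V_l$ and $x'\in\mathcal V_{l+1}\cup\{z^*,\mu^*\}$, where $\mathcal V_{l_1+1}=\emptyset$.

Given $v\in\mathcal V$, let $t=\|v-v_0\|_n+1/n$, and let $l_0$ be the largest index with $u_{l_0}\ge\|v-v_0\|_n$. Then $u_{l_0}\le2t$. Join $v_0$ to $v$ through the nearest points of $\mathcal V_{l_0},\dots,\mathcal V_{l_1}$, and bound the last link by Cauchy–Schwarz. This gives

$$|\langle\epsilon,v-v_0\rangle_n|\lesssim\sum_{l=l_0}^{l_1}u_l\sqrt{\Psi(u_l)/n}+\frac1n\lesssim t\sqrt{\frac Hn}+\sqrt{\frac tn}+\frac A{\sqrt n}+\frac1n .$$

Young's inequality yields (B.3). □

The next lemma shows that Algorithm 2 converts (B.3) into a prediction bound without any identifiability.

**Lemma B.2.** Suppose that $\mathbf\Theta^*\in\mathcal C(\mathcal S,L)$ and that (B.3) holds for all $z\in\mathcal X\mathcal C(\mathcal S,L)$. Then the output $(g,\mathbf\Theta)$ of $\mathrm{Fit}(\mathcal S,L)$ satisfies $\|g(\mathcal X\mathbf\Theta)-\mu^*\|_n^2\le C\Gamma$.

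*Proof.* Write $\nu_t=g_t(z_t)$ and $h_t=f^{-1}\circ g_t$. The class $\mathcal F(a,b)$ is closed under adding constants, so $\nu_t$ and $Y$ have the same average. Thus $|g_t(0)|\le\|Y\|_n+2b\le C$, and $g_t,h_t\in\mathcal H$ for a suitable $B$.

Consider $\tilde g=g_t+a(\mathrm{id}-h_t)$. Every chord of $\tilde g$ has slope $a+\lambda_1(1-a/\lambda_2)$, where $\lambda_1,\lambda_2\in[a,b]$ are chord slopes of $g_t$ and $f$. This number lies in $[a,b]$, so $\tilde g\in\mathcal F(a,b)$. The first-order optimality of $g_t$ therefore gives

$$\langle\nu_t-Y,z_t-h_t(z_t)\rangle_n\ge0 .$$

Put $r_t=h_t(z_t)-z^*=f^{-1}(\nu_t)-f^{-1}(\mu^*)$. By the last display and (B.3),

$$\langle\nu_t-Y,z_t-z^*\rangle_n\ge\langle\nu_t-\mu^*,r_t\rangle_n-\langle\epsilon,r_t\rangle_n\ge\frac a2\|r_t\|_n^2-\Gamma. \tag{B.4}$$

We have $\|\nu_t-Y\|_n\le\|f(z_t)-Y\|_n\le C$, so (B.1) gives $\|\mathcal X^*(\nu_t-Y)\|_F^2\le Cp$. Since projection is nonexpansive,

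$$\|\mathbf\Theta_{t+1}-\mathbf\Theta^*\|_F^2\le\|\mathbf\Theta_t-\mathbf\Theta^*\|_F^2-2\eta\langle\nu_t-Y,z_t-z^*\rangle_n+C\eta^2p .$$

Summing over $t$ shows that the left side of (B.4) has average at most $C/n$. Hence some $t_0$ satisfies $\|\nu_{t_0}-\mu^*\|_n^2\le b^2\|r_{t_0}\|_n^2\le C\Gamma$.

The returned fit $\nu$ has training error at most that of $\nu_{t_0}$. Therefore

$$\|\nu-\mu^*\|_n^2\le\|\nu_{t_0}-\mu^*\|_n^2+2\langle\epsilon,\nu-\mu^*\rangle_n-2\langle\epsilon,\nu_{t_0}-\mu^*\rangle_n .$$

Applying (B.3) to both inner products completes the proof. □

We now analyze the screening step.

**Lemma B.3.** Let $\ell=\dim V$. Algorithm 3 stops with $\dim U,\dim U'\le12s^*\ell\log(2n)$. If $k\ge s^*+12s^*\ell\log(2n)$, its output satisfies

$$\|\mathbf\Theta^*-P_{\mathcal S}\mathbf\Theta^*\|_1\le\sqrt{s^*}\,\big(10\,\mathrm{dist}_n(z^*,V)+4/\sqrt n\big).$$

*Proof.* Suppose that an atom $u$ is added, turning $U$ into $U_+$. Then $\Pi=Q_U-Q_{U_+}$ is the projection onto $\{Q_U\mathcal X(ux^\top):x\in\mathbb R^q\}$. Taking $x=\mathbf M_l^\top u$ and using $Q_U\phi_l=\phi_l$, we get

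$$\|x\|_2^2=\langle\phi_l,Q_U\mathcal X(ux^\top)\rangle_n\le\|\Pi\phi_l\|_n\sqrt{3/2}\,\|x\|_2 .$$

Thus $\sum_l\|\Pi\phi_l\|_n^2>1/(12s^*)$. Moreover,

$$\mathbf\Sigma_U^{-1/2}\mathbf\Sigma_{U_+}\mathbf\Sigma_U^{-1/2}=\mathbf I-(\langle\Pi\phi_l,\phi_{l'}\rangle_n)_{l,l'} .$$

This matrix is positive definite, so its determinant is at most $\exp(-\sum_l\|\Pi\phi_l\|_n^2)$. Each step therefore lowers $\log\det\mathbf\Sigma_U$ by more than $1/(12s^*)$. Since $n^{-\ell}\le\det\mathbf\Sigma_U\le2^\ell$, the dimension bound follows.

Now let $U$ be the final subspace, and put

$$\mathbf\Theta^\circ=(\mathbf I-P_U)\mathbf\Theta^*,\qquad v=Q_Uz^*=Q_U\mathcal X\mathbf\Theta^\circ .$$

The matrix $\mathbf\Theta^\circ$ is $s^*$-structured. Also $v=\mathcal X(\mathbf\Theta^\circ-\mathbf\Theta')$ for some $\mathbf\Theta'$ with columns in $U$. The difference $\mathbf\Theta^\circ-\mathbf\Theta'$ is $k$-structured, and its two terms are orthogonal. The RIP gives

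$$\|\mathbf\Theta^\circ\|_F\le\sqrt2\,\|v\|_n. \tag{B.5}$$

Let $\Delta=\mathrm{dist}_n(z^*,V)$, and let $Zc$ be the projection of $z^*$ onto $V$, so that $\|c\|_2^2\le3/2$. The vector $v'=Q_UZc$ satisfies $\|v-v'\|_n\le\Delta$. It equals $\sum_lc'_l\phi_l$ with $c'=\mathbf\Sigma_U^{1/2}c$, and $\|c'\|_2^2=\|v'\|_n^2+\|c\|_2^2/n$. The stopping rule and Cauchy–Schwarz give $\|\mathcal X^*v'\|_\infty\le\|c'\|_2/\sqrt{8s^*}$. By (B.5),

$$\langle v,v'\rangle_n=\langle\mathbf\Theta^\circ,\mathcal X^*v'\rangle\le\sqrt{s^*}\,\|\mathbf\Theta^\circ\|_F\,\frac{\|c'\|_2}{\sqrt{8s^*}}\le\frac12\|v\|_n\Big(\|v\|_n+\Delta+\sqrt{3/(2n)}\Big).$$

Since $\|v\|_n^2\le\langle v,v'\rangle_n+\Delta\|v\|_n$, we obtain $\|v\|_n\le3\Delta+\sqrt{3/(2n)}$. Hence $\|\mathbf\Theta^\circ\|_F\le5\Delta+2/\sqrt n$.

In the matrix case the same bound holds for $\mathbf\Theta^*(\mathbf I-P_{U'})$, and in the vector case this term is zero. Finally,

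$$\mathbf\Theta^*-P_{\mathcal S}\mathbf\Theta^*=\mathbf\Theta^\circ+P_U\mathbf\Theta^*(\mathbf I-P_{U'}),$$

and both terms are $s^*$-structured. This proves the lemma. □

Set $s=\lceil(52b/a)^2s^*\rceil$. Assume for now that

$$k\ge C_0\,s^*m\log^2n, \tag{B.6}$$

with $C_0$ so large that $k\ge s$ and Lemma B.3 applies to every $V_m(z)$. Every core then has dimension at most some $D\ge1$, where

$$D\lesssim s^*m\ \text{ for vectors},\qquad D\lesssim(s^*m)^2\ \text{ for matrices}.$$

The cores depend on the noise, so Lemma B.1 does not apply to them directly. The following lemma resolves this.

**Lemma B.4.** There are deterministic families $\mathfrak S_j$ of subspaces of dimension at most $D$ such that always $\mathcal S^{(j)}\in\mathfrak S_j$, and $\log|\mathfrak S_j|\lesssim j(D+s^*w)$.

*Proof.* Let $\mathfrak S_0$ consist of the zero subspace. Let $\mathfrak S_{j+1}$ consist of all outputs $\mathrm{Screen}(V_m(\mathcal X\mathbf\Theta))$, where $\mathbf\Theta$ is the sum of an element of some $\mathcal S\in\mathfrak S_j$ and an $s$-structured matrix. Line 5 of Algorithm 1 ensures that $\mathcal S^{(j)}\in\mathfrak S_j$.

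The space $V_m(\mathcal X\mathbf\Theta)$ is determined by the signs of the $K=n|\mathcal G_m|$ quantities $\langle\mathbf X_i,\mathbf\Theta\rangle-t$, for $t\in\mathcal G_m$. Fix $\mathcal S$. In the matrix case, factor the rank-$s$ term. These quantities are then polynomials of degree at most two in at most $D+s(p+q)$ variables. In the vector case, they are affine in at most $D+s$ variables once one of at most $d^s$ supports is fixed.

A family of $K$ polynomials of degree at most two in $\ell$ variables has at most $(CK)^\ell$ sign patterns in $\{-1,0,1\}^K$ (Warren, 1968; Pollack and Roy, 1993). We will only use $m\le n$, so $\log K\lesssim1$. Hence $\log|\mathfrak S_{j+1}|-\log|\mathfrak S_j|\lesssim D+s^*w$. □

Let $L_j=2^{-j}\sqrt{s^*}$ and $\mathcal Z_j=\bigcup_{\mathcal S\in\mathfrak S_j}\mathcal X\mathcal C(\mathcal S,L_j)$. We bound the entropy of $\mathcal Z_j$.

For a standard Gaussian vector $\omega\in\mathbb R^n$, we have $\mathbb E\|\sqrt n\,\mathcal X^*\omega\|_\infty\le C\sqrt w$. Indeed, by the RIP, this norm is at most twice a maximum of $e^{Cw}$ centered Gaussians of variance at most $3/2$. For matrices, use $1/4$-nets of the two unit spheres. Sudakov's inequality (Vershynin, 2018) then gives

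$$\log\mathcal N(\{\mathcal X\mathbf\Delta:\|\mathbf\Delta\|_1\le L_j\},u)\le CL_j^2w/u^2 .$$

By (B.1), $\mathcal XP_{\mathcal S}\mathbf\Theta$ lies in a ball of radius $\sqrt{2p}$ and dimension at most $D$. So for $j\le\log_2n+1$, Lemma B.1 applies to $\mathcal Z_j$ with $H\lesssim D+s^*w$ and $A=CL_j\sqrt w$. With probability at least $1-n^{-1}$, it holds for all such $j$ simultaneously.

Put $R^2=D/n+\rho+n^{-2/3}$ and $\mathcal E_j=\|g^{(j)}(\mathcal X\mathbf\Theta^{(j)})-\mu^*\|_n$. Lemma B.2 shows that

$$\mathbf\Theta^*\in\mathcal C(\mathcal S^{(j)},L_j)\quad\Longrightarrow\quad\mathcal E_j^2\lesssim R^2+2^{-j}\sqrt\rho. \tag{B.7}$$

Let $\lambda=C_1\log^{C_1}(nd)\,(R+1/m)$ for a large constant $C_1$. Let $J$ be the least $j\ge0$ with $2^{-j}<\lambda$, so that $J\le\log_2n+1$. We show by induction that the premise of (B.7) holds for all $j\le J$. It holds for $j=0$, since $\|\mathbf\Theta^*\|_1\le\sqrt{s^*}$ and $\|z^*\|_n\le2$.

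Suppose it holds for some $j<J$. Write $z=\mathcal X\mathbf\Theta^{(j)}$, $\tilde z=\mathcal X\widetilde{\mathbf\Theta}^{(j)}$ and $h=f^{-1}\circ g^{(j)}$. The function $h$ is $(b/a)$-Lipschitz, and $\|z^*-h(z)\|_n\le\mathcal E_j/a$. By (B.2),

$$\|z-\tilde z\|_n\le2^{-j}\sqrt{3s^*/(2s)},$$

and in particular $\|\tilde z\|_n\le4$. Combining these bounds with (2.1) and Lemma B.3 gives

$$\frac{\|\mathbf\Theta^*-P_{\mathcal S^{(j+1)}}\mathbf\Theta^*\|_1}{\sqrt{s^*}}\le\frac{13b}a\sqrt{\frac{s^*}s}\,2^{-j}+\frac{10\mathcal E_j}a+\frac{50b}{am}+\frac4{\sqrt n}. \tag{B.8}$$

The first term is at most $2^{-j}/4$ by the choice of $s$. By (B.7), $\mathcal E_j\lesssim R+\sqrt{2^{-j}R}$. Since $2^{-j}\ge\lambda$, the other three terms sum to at most $2^{-j}/4$ when $C_1$ is large. This completes the induction.

Applying (B.7) at $j=J$, and using $\sqrt\rho\le R$, we conclude that

$$\|\hat\mu-\mu^*\|_n^2\lesssim R^2+\lambda\sqrt\rho\lesssim\frac Dn+\rho+n^{-2/3}+\frac{\sqrt\rho}m. \tag{B.9}$$

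Separately, running only round $0$ needs neither (B.6) nor screening. Lemmas B.1 and B.2 with $\mathcal S=\{0\}$ then give the error bound $\sqrt\rho+n^{-2/3}$, up to logarithmic factors.

It remains to choose $m$. Put $m_0=k/(C_0s^*\log^2n)$.

*Matrices.* Since $n\le w^2$, we have $n^{-2/3}\le\rho$. Take $m=\lfloor\min\{\rho^{-1/2},m_0\}\rfloor$. If $m\ge1$, then

$$D/n\lesssim(s^*)^2/(\rho n)=s^*/w\le\rho,$$

and (B.9) gives Theorem 3.5. If $m=0$, then $\rho>1$ or $k\lesssim s^*$, and the choice $J=0$ suffices.

*Vectors.* Take $m=\lfloor\min\{\rho^{-1/4},m_0\}\rfloor$. If $m\ge1$, then $D/n\lesssim m\rho\le\rho^{3/4}$, and (B.9) gives Theorem 3.6. If $m=0$, then $k\lesssim s^*$, and $J=0$ again suffices. □

### B.2 Proof of Proposition 3.4

*Proof.* The $s^*$-structured unit ball has Frobenius entropy at most $Cs^*w\log(2+1/u)$ at radius $u$ (for matrices, see Candès and Plan, 2011, Lemma 3.1). By (B.1), Lemma B.1 applies to its image with $H\lesssim s^*w$ and $A=0$. The fitted link lies in $\mathcal H$, as in Lemma B.2. Combining (B.3) with the least squares inequality $\|\hat\mu-\mu^*\|_n^2\le2\langle\epsilon,\hat\mu-\mu^*\rangle_n$ proves the claim. □

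### B.3 Proof of Theorem 3.9

*Proof.* Let $\omega=s^*-1$ in the vector case and $\omega=p/\log p$ in the matrix case. Let $\mathsf D=\lfloor n^\zeta\rfloor$ and $k=\lceil n^\kappa s^*\rceil$. The parameter choices give

$$\gamma\asymp n^{(\alpha-1)/2+2\kappa+4\zeta},\qquad N\gamma\asymp n^{\alpha-2\zeta},\qquad M\beta^2\asymp n^{2\alpha-2\zeta}.$$

Using $\alpha\ge1/3$ and the bounds on $\kappa$ and $\zeta$, each of the following tends to zero as a power of $n$:

$$\gamma,\quad\frac1\beta,\quad\tau M,\quad\frac{N+M}n,\quad\frac{kw}N,\quad\frac{kw}{M\beta},\quad\frac{\mathsf D}\omega,\quad\frac{N\gamma}\omega,\quad\frac{(N+M\beta^2)\mathsf D}{\omega^2}. \tag{B.10}$$

**Part (i).** For an independent copy $\mathbf u'$ of $\mathbf u$, we first claim that

$$\mathbb E\exp(\omega|\langle\mathbf u,\mathbf u'\rangle|)\to1. \tag{B.11}$$

For vectors, the exponent is at most the size of the intersection of the supports. Comparing this hypergeometric variable with a binomial bounds the expectation by $(1+(e-1)\omega/(d-1))^\omega\to1$. For matrices, $\langle\mathbf u,\mathbf u'\rangle=SS'/(p-1)$, where $S,S'$ are independent normalized sums of signs. Since $|SS'|\le(S^2+S'^2)/2$, the expectation is at most $(1-\omega/(p-1))^{-1}\to1$.

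The law of $y$ is the same under $\mathbb P$ and $\mathbb Q$. Given $y$ and $\mathbf u$, the $\mathbf A_i$ and $\mathbf W_j$ are independent under $\mathbb P$, and each differs from a standard Gaussian only along $\mathbf u$. Let $\mathsf H_l$ be the orthonormal Hermite polynomials, and put

$$\chi_l(y_1)=\mathbb E[\mathsf H_l(\sqrt\gamma\,\xi_1)\mid y_1].$$

Let $\Lambda$ be the part of degree at most $\mathsf D$ in the Hermite expansion of the conditional likelihood ratio given $y$. Its degree-zero term is $1$, and $\mathbb E_{\mathbb P}F=\mathbb E_{\mathbb Q}[F\Lambda]$. By Cauchy–Schwarz, it suffices to prove $\mathbb E_{\mathbb Q}\Lambda^2\to1$.

For a standard Gaussian $\mathbf G$,

$$\mathbb E[\mathsf H_l(\langle\mathbf G,\mathbf u\rangle)\mathsf H_{l'}(\langle\mathbf G,\mathbf u'\rangle)]=\mathbb 1\{l=l'\}\langle\mathbf u,\mathbf u'\rangle^l .$$

Also $\mathbb E[\mathsf H_l(\langle\mathbf W_j,\mathbf u\rangle)]$ equals $\beta^{l/2}/\sqrt{l!}$ for even $l$, and zero for odd $l$. Therefore

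$$\mathbb E_{\mathbb Q}\Lambda^2=\mathbb E\,\Phi_{\le\mathsf D}(\langle\mathbf u,\mathbf u'\rangle),\qquad\Phi(t)=\varphi(t)^N\cosh(\beta t)^M,\qquad\varphi(t)=\sum_{l\ge0}\mathbb E[\chi_l(y_1)^2]\,t^l .$$

Here $\Phi_{\le\mathsf D}$ is the Taylor polynomial of degree $\mathsf D$, and all its coefficients are nonnegative.

Let $x,x'$ be conditionally independent copies of $\sqrt\gamma\,\xi_1$ given $y_1$. Each is marginally $N(0,\gamma)$. For $0\le t\le1/4$, Mehler's formula and Cauchy–Schwarz give

$$\varphi(t)=\frac{1}{\sqrt{1-t^2}}\,\mathbb E\exp\Big(\frac{2txx'-t^2(x^2+x'^2)}{2(1-t^2)}\Big)\le\frac{\mathbb Ee^{t(x^2+x'^2)/2}}{\sqrt{1-t^2}}\le\frac{\mathbb Ee^{tx^2}}{\sqrt{1-t^2}}\le e^{t^2+2\gamma t}.$$

The exchange of sum and expectation is justified by $|\mathsf H_l(x)|\le Ce^{x^2/4}$ and $\gamma<1$.

Put $t_0=\mathsf D/\omega$. By (B.10), for large $n$ and $0\le t\le t_0$,

$$\log\Phi(t)\le(N+M\beta^2)t^2+2N\gamma t\le\omega t/2 .$$

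For $t>t_0$, nonnegativity of the coefficients gives

$$\Phi_{\le\mathsf D}(t)\le(t/t_0)^{\mathsf D}\Phi(t_0)\le\exp\big(\mathsf D(t/t_0-1)+\mathsf D/2\big)\le e^{\omega t}.$$

Thus $|\Phi_{\le\mathsf D}(t)|\le e^{\omega|t|}$ for all $t$. Part (i) follows from (B.11).

**Part (ii).** From the testing data we build a design with $n$ rows. Let $c_j=\sqrt6\,j/M$ and $n_2=\lfloor n/(4M)\rfloor$. The rows are:

- $n_1$ copies of $\sqrt2\,\mathbf A_i$, for each $i\le N$;
- $n_2$ copies of each of $c_j\mathbf E+\sqrt{2/\beta}\,\mathbf W_j$ and $-c_j\mathbf E+\sqrt{2/\beta}\,\mathbf W_j$, for each $j\le M$;
- zero rows, to bring the total to $n$.

**Lemma B.5.** Under $\mathbb P$, this design satisfies $\mathrm{RIP}(k,\delta)$ with probability $1-o(1)$.

*Proof.* Write a $k$-structured unit element as $\mathbf\Theta=\theta_0\mathbf E+\boldsymbol\theta$ with $\boldsymbol\theta\perp\mathbf E$. The cross terms from $\pm c_j$ cancel, and $\sum_jc_j^2/(2M)\to1$. Up to factors $1+o(1)$ on each term,

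$$\|\mathcal X\mathbf\Theta\|_n^2=\theta_0^2+\frac1N\sum_i\langle\mathbf A_i,\boldsymbol\theta\rangle^2+\frac1{M\beta}\sum_j\langle\mathbf W_j,\boldsymbol\theta\rangle^2. \tag{B.12}$$

Let $\boldsymbol\theta'=\boldsymbol\theta-(1-\sqrt\gamma)\langle\boldsymbol\theta,\mathbf u\rangle\mathbf u$, so that $\langle\mathbf A_i,\boldsymbol\theta\rangle=\langle\mathbf G_i,\boldsymbol\theta'\rangle$. Both $\boldsymbol\theta$ and $\boldsymbol\theta'$ are $3k$-structured.

We use the matrix deviation inequality (Vershynin, 2018, Section 9.1). For $\ell$ independent standard Gaussian rows, it gives the following with probability $1-o(1)$. Uniformly over the $3k$-structured unit ball, the Euclidean norm of the $\ell$ measurements of $\mathbf\Delta$ is $\sqrt\ell\,\|\mathbf\Delta\|_F+O(\sqrt{kw})$.

Since $kw=o(N)$, the second term of (B.12) equals

$$\|\boldsymbol\theta'\|_F^2+o(1)=\|\boldsymbol\theta\|_F^2-\langle\boldsymbol\theta,\mathbf u\rangle^2+o(1).$$

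Since $M+kw=o(M\beta)$, the contribution of the $\mathbf G'_j$ to the third term is negligible. That term equals $\langle\boldsymbol\theta,\mathbf u\rangle^2+o(1)$. The sum is $1+o(1)$, uniformly in $\mathbf\Theta$. □

We next choose a signal and a link under which the responses on the $\mathbf W_j$ rows carry no information. Take $\mathbf\Theta^*=\mathbf E/2+\tau\mathbf u$, which is $s^*$-structured and lies in the unit ball.

On the rows of the first kind, the index equals $\sqrt{2\gamma}\,\tau\xi_i=\xi_i/\sqrt{2n_1}$. On those of the second kind, it equals $\pm c_j/2+o_j$, where

$$o_j=\sqrt2\,\tau\big(v_j+\langle\mathbf G'_j,\mathbf u\rangle/\sqrt\beta\big).$$

By (B.10), with probability $1-o(1)$ we have $|\xi_i|/\sqrt{2n_1}\le\tau$ and $|o_j|\le2\tau$ for all $i,j$.

Fix a smooth function $\psi$ that is supported in $[-1/2,1/2]$ and equals one on $[-1/4,1/4]$. Define

$$f(z)=z-\sum_{j\le M}o_j\big[\psi(M(z-c_j/2))+\psi(M(z+c_j/2))\big].$$

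The bumps have disjoint supports, which avoid $[-1/(2M),1/(2M)]$. Since $\tau M\to0$, for large $n$ we have $|f'-1|\le\delta$. Moreover, $f$ fixes zero and the indices on rows of the first kind, while $f(\pm c_j/2+o_j)=\pm c_j/2$.

The tester can therefore simulate the responses without knowing $\mathbf u$. It draws $e'_i\sim N(0,1)$ and sets $y_i^\pm=y_i\pm e'_i$. To the $l$-th copy of $\sqrt2\,\mathbf A_i$ it assigns the response

$$\frac{y_i^+}{\sqrt{2n_1}}+\vartheta_{il}-\frac1{n_1}\sum_{l'}\vartheta_{il'},$$

where the $\vartheta_{il}$ are fresh standard Gaussians. To the other rows it assigns $\pm c_j/2$ or $0$, plus fresh $N(0,1)$ noise.

Under $\mathbb P$, the variable $(e_i+e'_i)/\sqrt{2n_1}$ has variance $1/n_1$. So, conditionally on $(\mathbf A,\mathbf W,\mathbf u,v)$ and on the high-probability events above, the simulated data follow (1.1) exactly, with i.i.d. $N(0,1)$ noise.

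The tester runs the estimator for its polynomial time limit, using $\hat\mu=0$ if it does not halt. It lets $\hat\xi_i$ be $\sqrt{2n_1}$ times the average of $\hat\mu$ over the copies of $\sqrt2\,\mathbf A_i$. It declares $\mathbb P$ if

$$T=N^{-1}\|y^--\hat\xi\|_2^2<5/2 .$$

Under $\mathbb P$, Jensen's inequality, (3.1) and $\varepsilon>6\zeta$ give, with probability $1-o(1)$,

$$N^{-1}\|\hat\xi-\xi\|_2^2\le(2n/N)\|\hat\mu-\mu^*\|_n^2=o(1).$$

Now $y^-=\xi+(e-e')$, and $e-e'\sim N(0,2\mathbf I)$ is independent of $(\xi,\hat\xi)$. Hence $T\to2$ in probability.

Under $\mathbb Q$, condition on everything the estimator uses. Then $y^-\sim N(y^+/3,\tfrac83\mathbf I)$. Shifting a centered Gaussian vector can only decrease its probability of lying in a centered ball. Hence $T\ge8/3-o(1)$ with probability $1-o(1)$.

The test runs in polynomial time and both of its error probabilities tend to zero. This contradicts Conjecture 3.8 and completes the proof. □
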